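# The Optimal Local Rate for Quotients of Quadratic Functions from Exact Random Evaluations: Limited Memory and High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Full-sphere zeroth-order methods for the generalized operator norm $\|A/B\|$ need only exact triples $(x,Ax,Bx)$ with independent uniform directions $x\in\mathbb S^{d-1}$. We determine how far such methods can be improved in high dimension. Let $\kappa$ bound the condition number of $B$, let the relative spectral gap be at least $\gamma$, and put $K=\kappa\gamma^{-1/2}\log(\gamma/\varepsilon)$ for $\varepsilon\le c\gamma$. Every method that keeps $S$ bits, where $d\le S\le e^{-CK}d^2$, needs $\Omega(dK)$ triples to find a vector whose quotient is optimal up to relative error $\varepsilon$. This holds for arbitrary nonlinear updates, from a warm start, and also for $B=I$. From the same warm start, an accelerated method with a constant number of vectors attains the bound. Without the memory restriction, $d$ triples suffice. The proof uses the sharp $k$-plane inequality to control the information retained from noiseless evaluations. The lower bound requires $d\ge e^{CK}$ and concerns a maximizing vector, not the value alone.

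## 1 Introduction

The generalized operator norm $\|A/B\|=\max_{v\ne0}\|Av\|/\|Bv\|$ can be computed without adjoints and with very little storage. Building on [2, 3], Bresch [1] draws a uniform direction on the unit sphere and maximizes the quotient over the plane spanned by this direction and the current iterate. He proves almost sure convergence and observes linear rates numerically. We ask for the best rate obtainable from such directions.

**Random Forward Evaluations as a Data Stream.** The sampling law in [1] does not depend on the operators. Moreover, the images of all iterates and search directions can be assembled by linearity. All three algorithms of [1] can therefore be run in one pass over independent triples $(x,Ax,Bx)$. Since $d$ triples determine $A$ and $B$, any stronger lower bound must come from limited storage.

**Known Rates and Lower Bounds.** For $B=I$, Bresch and Melnyk [4] prove a local contraction factor $1-\Omega(\gamma/d)$ for the random-plane iteration. They ask whether another adjoint-free algorithm can avoid the factor $d$.

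With unrestricted memory, several transpose-free problems require order $d$ products [5, 6]. With the transpose, linear systems require order $\kappa\log(1/\varepsilon)$ products [6], and accelerated rates are also optimal for leading eigenvectors [7]. These arguments cannot give a bound above $d$.

Bounds above $d$ under a memory restriction are known for regression with isotropic Gaussian data. Extending the method of Raz [8], Sharan, Sidford and Valiant [9] obtain $\Omega(d\log\log(1/\varepsilon))$ samples for very small $\varepsilon$. For exact data, [10] obtains $\Omega(d\log(1/\varepsilon))$. These are the closest results known to us. They allow more memory than ours, but involve neither a condition number nor a gap.

**Relevance of Exact Evaluations.** Our methods see more than samples with an unknown covariance, because they also see the input that produced each output. Distinct pairs $(A,B)$ generate mutually singular sample laws. Furthermore, Kaczmarz steps on the equations $\langle A^{\mathsf T}y,x\rangle=\langle y,Ax\rangle$ recover any adjoint product to accuracy $\eta$. This takes linear storage and $O(d\log(1/\eta))$ triples, whatever the conditioning. A lower bound thus cannot rest on sampling noise. We show instead that successive adjoint products cost order $d$ triples each.

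**Contributions, Roadmap, and Scope.** The model and the main results are stated in § 2. First, § 3.1 bounds what a short summary of a batch of exact evaluations reveals about a row of unknown position. Second, § 3.2 deduces a speed limit along the Golub–Kahan basis of a Gaussian matrix. Third, § 3.3 proves the lower bound
$$\Omega\bigl(d\,\kappa\gamma^{-1/2}\log(\gamma/\varepsilon)\bigr),$$
and § 4 matches it. For fixed $\kappa,\gamma,\varepsilon$ and $d\to\infty$, this determines the warm-start complexity up to an absolute constant for all memory sizes from $Cd\log^2d$ to $o(d^2)$. In this regime and access model, the question of [4] has a negative answer, while $1/\gamma$ can be replaced by $1/\sqrt\gamma$.

Because the dimension is exponential in $K$, our lower bound never exceeds order $d\log d$. It does not cover freely designed or replayed directions, or methods that return only a number.

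## 2 Preliminaries

Throughout, $c,C>0$ are absolute constants that may change from line to line, and logarithms are natural.

### 2.1 Optimization Problem and Access Model

Let $A\in\mathbb R^{m\times d}$, $B\in\mathbb R^{\ell\times d}$ and $f(v)=\|Av\|^2/\|Bv\|^2$. Write $\lambda_1\ge\lambda_2\ge\dots$ for the generalized eigenvalues of $(A^{\mathsf T}A,B^{\mathsf T}B)$. We fix the scales by
$$\kappa^{-1}\|v\|\le\|Bv\|\le\|v\|\quad(v\in\mathbb R^d),\qquad 1\le\lambda_1\le4. \tag{1}$$
An instance $(A,B,v^{\rm init})$ with $\|v^{\rm init}\|=1$ is *admissible* if (1) holds and
$$\lambda_2\le(1-\gamma)\lambda_1,\qquad f(v^{\rm init})\ge(1-\gamma/8)\lambda_1. \tag{2}$$
A vector $v\neq0$ is an *$\varepsilon$-maximizer* if $f(v)\ge(1-\varepsilon)\lambda_1$.

A *method with $S$ bits and $T$ evaluations* has states $Z_t\in\{0,1\}^S$ given by
$$Z_0=\Phi_0(v^{\rm init},Av^{\rm init},Bv^{\rm init}),\qquad Z_t=\Phi_t(Z_{t-1},x^t,Ax^t,Bx^t),$$
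where the $x^t\sim\mathcal U(\mathbb S^{d-1})$ are independent. It returns a unit vector $\hat v=\Psi(Z_T)$. The maps are arbitrary measurable functions and may depend on a common independent random seed. Each triple is seen with infinite precision, and computation is free.

**Theorem 2.1.** *There are absolute constants $c_0,C_0,c,C>0$ with the following property. Let $\kappa\ge1$, $0<\gamma\le1/12$, $0<\varepsilon\le c_0\gamma$, and*
$$K:=\frac{\kappa}{\sqrt\gamma}\log\frac\gamma\varepsilon .$$

*i) Let $d\le S\le e^{-C_0K}d^2$. Suppose a method with $S$ bits returns an $\varepsilon$-maximizer with probability at least $2/3$ on every admissible instance with $m,\ell\le2d$. Then $T\ge c\,dK$. For $\kappa<4$, instances with $B=I_d$ suffice.*

*ii) Some method with $T\le C\,dK$ returns an $\varepsilon$-maximizer with probability at least $2/3$ on every admissible instance. It stores a constant number of vectors and uses at most $C(d+m+\ell)\log^2\bigl((d+m+\ell)\kappa/\varepsilon\bigr)$ bits.*

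**Corollary 2.2.** *Let $\kappa\ge1$, $\varepsilon\le c_0/12$ and $d\le S\le cd^2$. Suppose a method with $S$ bits and no warm start finds an $\varepsilon$-maximizer with probability at least $2/3$ for all pairs satisfying (1). Then*
$$T\ge c\,d\,\min\bigl\{\kappa/\sqrt\varepsilon,\ \log(d^2/S)\bigr\}.$$

*Proof.* The method also solves the problem of Thm. 2.1 for all $\kappa'\in[1,\kappa]$, $\varepsilon'\in[\varepsilon,c_0/12]$ and $\gamma'=\varepsilon'/c_0$. The corresponding values $K'$ fill an interval from an absolute constant to a constant multiple of $\kappa/\sqrt\varepsilon$. Apply part i) to the largest of them with $C_0K'\le\log(d^2/S)$. ∎

### 2.2 Entropy Techniques

We write $h$ for differential entropy, $I$ for mutual information and $\mathrm{KL}$ for relative entropy. For a random vector $w\in\mathbb R^p$, define the *entropy deficit*
$$\Delta(w\mid\mathcal X):=\tfrac p2\log(2\pi e)-h(w\mid\mathcal X).$$
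It obeys the chain rule and increases under conditioning. It is nonnegative if $\mathbb E\|w\|^2\le p$.

Our first tool is the Gaussian entropy form of the geometric Brascamp–Lieb inequality, cf. [11].

**Lemma 2.3.** *Let $\mathcal N$ be the standard Gaussian law on $\mathbb R^p$, and let $Q$ be a random orthogonal projection with $\mathbb EQ\preceq aI$. Every fixed law $\mu$ satisfies*
$$\mathbb E\,\mathrm{KL}(Q_\#\mu\,\|\,Q_\#\mathcal N)\le a\,\mathrm{KL}(\mu\,\|\,\mathcal N).$$

*Proof.* By Jensen's inequality, the relative Fisher information of $Q_\#\mu$ is at most $\int\|Q\nabla\log(d\mu/d\mathcal N)\|^2d\mu$. Average over $Q$ and integrate along the Ornstein–Uhlenbeck flow, which commutes with projections. ∎

The second tool is Drouot's sharp $k$-plane inequality [12, Thm. 1.1], used in half the dimension. Let $N=2n$. Describe an affine $n$-plane in $\mathbb R^N$ as $\{y:Py=a\}$, where $P$ is an orthogonal projection of rank $n$. Let $\varsigma$ be the measure under which $P$ has the uniform probability law and $a$ has Lebesgue measure on $\operatorname{ran}P$. For Borel functions $\psi\ge0$,
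$$\int\Bigl(\int_{\mathcal F}\psi\Bigr)^{N+1}d\varsigma(\mathcal F)\le\mathsf c_n\Bigl(\int\psi^{\frac{N+1}{n+1}}\Bigr)^{n+1},\qquad \mathsf c_n=\Bigl(\frac{|\mathbb S^n|^2}{2|\mathbb S^{2n}|}\Bigr)^n. \tag{3}$$
Stirling's formula gives $\log\mathsf c_n\le n^2\log2+Cn$.

**Lemma 2.4.** *Let $w$ be a random point of a random affine $n$-plane $\mathcal F$ in $\mathbb R^{2n}$. Take $h(\mathcal F)$ with respect to $\varsigma$, and $h(w\mid\mathcal F)$ with respect to Lebesgue measure on $\mathcal F$. If the entropies are finite, then*
$$(n+1)h(w)\ge(2n+1)h(w\mid\mathcal F)+h(\mathcal F)-\log\mathsf c_n .$$

*Proof.* Let $\varphi$ be the density of $w$ and $\psi=\varphi^{(n+1)/(N+1)}$. Gibbs' inequality on each plane gives
$$h(w\mid\mathcal F)-\tfrac{n+1}{N+1}h(w)\le\mathbb E\log\int_{\mathcal F}\psi .$$
Gibbs' inequality on the space of planes and (3) give $h(\mathcal F)+(N+1)\mathbb E\log\int_{\mathcal F}\psi\le\log\mathsf c_n$. Combine the two. ∎

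### 2.3 Properties of Gaussian Matrices

Let $M\in\mathbb R^{d\times d}$ have independent $\mathcal N(0,1)$ entries. We use its Golub–Kahan bidiagonalization, whose law is classical [13].

Set $v_0=e_1$ and $M_0=M$. For $j\ge1$, let $\Pi_j$ project onto $\{v_0,\dots,v_{j-1}\}^\perp$. Define unit vectors $b_j,v_j$ and positive numbers $\alpha_j,\beta_j$ by
$$\alpha_jb_j=M_{j-1}v_{j-1},\qquad r_j=\beta_jv_j=\Pi_jM_{j-1}^{\mathsf T}b_j,\qquad M_j=(I-b_jb_j^{\mathsf T})M_{j-1}.$$
Then
$$M_{j-1}^{\mathsf T}b_j=\alpha_jv_{j-1}+r_j,\qquad M=\sum_{i\le j}b_i(\alpha_iv_{i-1}+r_i)^{\mathsf T}+M_j. \tag{4}$$

Put $\mathcal H_j=\bigl((\alpha_i,b_i)_{i\le j},(r_i)_{i<j}\bigr)$ and $\mathcal R_j=(\mathcal H_j,M_j)$. Thus $\mathcal R_j$ describes all of $M$ except the row $r_j$ at position $b_j$. By rotation invariance and induction, conditionally on $\mathcal H_j$:

- $r_j\sim\mathcal N(0,\Pi_j)$;
- $M_j$ is an independent standard Gaussian map from $\operatorname{ran}\Pi_j$ to $\{b_1,\dots,b_j\}^\perp$.

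In particular, $\alpha_j^2\sim\chi^2_{d-j+1}$ and $\beta_j^2\sim\chi^2_{d-j}$.

We also use standard facts about a standard Gaussian $p\times N$ matrix $G$ with $p\ge N$. Its singular values lie within $\sqrt N+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ [14]. The determinant of $G^{\mathsf T}G$ is distributed as a product of variables $\chi^2_p,\dots,\chi^2_{p-N+1}$. Finally, Jensen's inequality gives $\log(p-2)\le\mathbb E\log\chi_p^2\le\log p$.

## 3 General Construction

We follow the quantities $I(r_j;Z_t\mid\mathcal R_j)$ over time. To learn much about $r_j$, a method must know something about its position $b_j$. That position depends on the preceding row $r_{j-1}$, which leads to a recursion in $j$. Information recursions for eigenvector lower bounds appear in [7], in a model without memory restrictions.

### 3.1 Information Retained from One Batch

In the next statement, $w$ represents the row and $\mathcal R$ the rest of the matrix. The variable $\mathcal V$ contains what the method could see in the batch, and $P$ selects the half that it does see.

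**Proposition 3.1.** *Let $0<\delta\le1/4$, $N=2n\ge\delta^{-3}$ and $S\le\delta^3N^2$. Let $w\in\mathbb R^N$ satisfy $\mathbb E\|w\|^2\le N$, and let $\mathcal V$ be a function of $(w,\mathcal R)$. Let $P$ be a uniform orthogonal projection of rank $n$, independent of $(w,\mathcal R)$.*

*Suppose $Z$ takes at most $2^S$ values and is both a function of $(\mathcal R,P,Pw)$ and a function of $(\mathcal V,P)$. Then*
$$I(w;Z\mid\mathcal R)\le8\Delta(w\mid\mathcal R)+4\min\{\Delta(w\mid\mathcal V),\,N\log(1/\delta)\}+C\delta N .$$

*Proof.* We may assume $\Delta(w\mid\mathcal R)<\infty$. Put $\mathcal Q=(\mathcal R,Z)$ and introduce the auxiliary vector
$$u=Pw+\delta g,\qquad g\sim\mathcal N(0,I_N)\ \text{independent of everything else}.$$
We bound the entropy of each of $w,u$ given the other, and then combine the two bounds.

*Step 1: the entropy of $w$ given $u$.* Let $\mathcal F=w+\ker P$, which carries the same information as $(P,Pw)$. Both $Pw$ and $(I-P)w$ have second moment at most $n$, hence entropy at most $\frac n2\log(2\pi e)$. The chain rule therefore gives
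$$\min\{h(w\mid\mathcal F,\mathcal R),\ h(\mathcal F\mid\mathcal R)\}\ge\tfrac n2\log(2\pi e)-\Delta(w\mid\mathcal R).$$
Further conditioning on $(u,Z)$ does not change the first entropy. It decreases the second by at most $n\log(1+\delta^{-2})+S$.

Apply Lem. 2.4 conditionally on $(u,\mathcal Q)$, average, and divide by $n+1$. Since $S/n+\log(1/\delta)\le C\delta N$, we obtain
$$h(w\mid u,\mathcal Q)\ge n\log(\pi e)-2\Delta(w\mid\mathcal R)-C\delta N. \tag{5}$$

*Step 2: the entropy of $u$ given $w$.* We claim that
$$h(u\mid w,\mathcal Q)\ge n\log(\pi e/2)-\min\{\Delta(w\mid\mathcal V),N\log(1/\delta)\}-C\delta N. \tag{6}$$
The bound with $N\log(1/\delta)$ follows from $h(u\mid w,\mathcal Q)\ge h(\delta g)$. For the other bound, assume $\Delta(w\mid\mathcal V)<\infty$. Since $Z$ is a function of $(\mathcal V,P)$, we have $h(u\mid w,\mathcal Q)=h(u\mid w,\mathcal V,Z)$.

Let $t=\lceil\delta^2N\rceil\le n/4$. Given $\mathcal V$, draw independent copies $w_1,\dots,w_t$ of $w$, independently of $P$. Set
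$$\mathcal W_i=(\mathcal V,w_1,\dots,w_t,Pw_1,\dots,Pw_{i-1}).$$
By the chain rule, some $i\le t$ satisfies $I(Z;Pw_i\mid\mathcal W_i)\le S/t$. For this $i$,
$$h(u\mid w,\mathcal Q)\ge h(Pw_i+\delta g\mid\mathcal W_i)-S/t. \tag{7}$$

Let $E=\{w_l,Pw_l:l<i\}^\perp$. Almost surely $\dim E=2n'$, where $n'=n-i+1$. Given $\mathcal W_i$, the projection $P$ is known on $E^\perp$ and is uniform of rank $n'$ on $E$. For the component $a$ of $w_i$ in $E$,
$$Pa=\tfrac{1+\tau}2a+\tfrac12\|a\|\sqrt{1-\tau^2}\,\Theta .$$
Here $\tau^2\sim\mathrm{Beta}(\frac12,\frac{n'}2)$, and $\Theta$ is independent of $\tau$ and uniform on the unit sphere of $E\cap a^\perp$. In particular,
$$-\mathbb E\log(1-\tau^2)\le\mathbb E\frac{\tau^2}{1-\tau^2}=\frac1{n'-2}.$$

Put $p=2n'-3$. Any $p$ orthonormal coordinates of $\Theta$ are uniform in the unit ball $\mathbb B^p$. Condition on $\tau$, use this fact for $p$ coordinates, and use the noise $\delta g$ for the remaining $2i+1$. This yields
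$$h(Pw_i+\delta g\mid\mathcal W_i)\ge\log|\mathbb B^p|+p\,\mathbb E\log\|a\|-N\log2-(2i+1)\log\tfrac1\delta-C. \tag{8}$$

It remains to bound $\mathbb E\log\|a\|$. Given $\mathcal V$, the space $E$ is independent of $w_i$. Choose a subspace of $E$ of dimension $p+1$, depending only on $E$, and let $a'$ be the component of $w_i$ in it. Polar coordinates and $\|a'\|\le\|a\|$ give
$$h(a'\mid\mathcal V,E)\le\log|\mathbb S^p|+p\,\mathbb E\log\|a\|+\tfrac12\log(2\pi eN).$$
The other $2i$ coordinates of $w_i$ have entropy at most $i\log(\pi eN/i)\le t\log(\pi eN/t)$. Since $|\mathbb S^p|\le2N|\mathbb B^p|$,
$$h(w\mid\mathcal V)\le\log|\mathbb B^p|+p\,\mathbb E\log\|a\|+t\log(\pi eN/t)+C\log N. \tag{9}$$
Each of $S/t$, $t\log(\pi eN/(t\delta))$ and $\log N$ is at most $C\delta N$. Hence (7)–(9) prove (6).

*Step 3: combination.* Take as reference the Gaussian law with $w\sim\mathcal N(0,I)$ and $u\mid w\sim\mathcal N(w/2,I/4)$. Under it, $w\mid u\sim\mathcal N(u,I/2)$, and corresponding coordinates have correlation $1/\sqrt2$.

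Let $D_{wu},D_w,D_u,D_{w|u},D_{u|w}$ be the averaged relative entropies, with respect to this reference, of the joint, marginal and conditional laws given $\mathcal Q$. We have
$$\mathbb E\|w-u\|^2\le n+\delta^2N,\qquad 2\,\mathbb E\|u-w/2\|^2\le n+2\delta^2N.$$
Together with (5) and (6), this gives
$$D_{w|u}+D_{u|w}\le2\Delta(w\mid\mathcal R)+\min\{\Delta(w\mid\mathcal V),N\log(1/\delta)\}+C\delta N .$$
After whitening the reference, Lem. 2.3 gives $D_w+D_u\le(1+2^{-1/2})D_{wu}$. The chain rule gives $2D_{wu}=D_w+D_u+D_{w|u}+D_{u|w}$, and all terms are finite. Therefore
$$I(w;Z\mid\mathcal R)\le D_w\le D_{wu}\le4(D_{w|u}+D_{u|w}).\qquad∎$$

### 3.2 Relation to the Golub–Kahan Vectors

**Theorem 3.2.** *Let $J$ be a sufficiently large integer, $2\le j_0\le J/2$, $d\le S\le e^{-CJ}d^2$ and $T\le c\,dJ$. Consider a method with $S$ bits that reads $(x^t,Mx^t)_{t\le T}$ and whose initial state is a function of $\mathcal H_{j_0}$. Its output satisfies*
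$$\mathbb E\sum_{j=J}^{2J-1}\langle\hat v,v_j\rangle^2\le Ce^{-5J/2}.$$

For the proof, we embed each batch of $n$ directions in a random subspace of dimension $N=2n$. Let $Y\in\mathbb R^{d\times N}$ be a uniform matrix with orthonormal columns, independent of $M$, and put $\delta=N/d$. For $j\ge1$, define
$$H_j=d^{-1}M_j^{\mathsf T}M_j-\Pi_j,\qquad w_{j+1}=Y^{\mathsf T}H_jr_j .$$
By (4), for $j\ge2$,
$$w_j=\frac{\alpha_j\beta_{j-1}}d\,Y^{\mathsf T}r_j+\frac{\beta_{j-1}(\alpha_j^2-d)}d\,Y^{\mathsf T}v_{j-1}. \tag{10}$$
Thus $w_j$ is linear in $r_{j-1}$ given $(\mathcal R_{j-1},Y)$, and is equivalent to $Y^{\mathsf T}r_j$ given $(\mathcal R_j,Y)$. With $p=d-j$, the Wishart moments give
$$\mathbb E\|w_{j+1}\|^2=\delta\,\mathbb E\operatorname{tr}H_j^2=\delta\,p\,(p^2+p+j^2)/d^2\le N. \tag{11}$$

**Lemma 3.3.** *Let $\delta$ be below a small absolute constant, $\delta N\ge1$ and $1\le j\le N$. Let $Z$ take at most $2^{d^2}$ values, and let $Y$ be independent of $(M,Z)$. Then*
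$$\Delta\bigl(Y^{\mathsf T}r_j,\,w_{j+1}\mid\mathcal R_j,Z,Y\bigr)\le C\delta\bigl(I(r_j;Z\mid\mathcal R_j)+N\bigr).$$

*Proof.* The pair equals $L^{\mathsf T}r_j$ for $L=[\Pi_jY,\ H_jY]$. Its deficit is
$$-\tfrac12\mathbb E\log\det(L^{\mathsf T}L)+I(L^{\mathsf T}r_j;Z\mid\mathcal R_j,Y). \tag{12}$$
Write $\Pi_jY=U\Gamma$ with $\Gamma=(Y^{\mathsf T}\Pi_jY)^{1/2}$. Complete $U$ to an orthonormal basis $[U,U_\perp]$ of $\operatorname{ran}\Pi_j$. In this basis,
$$L=\begin{pmatrix}I&G_1^{\mathsf T}G_1/d-I\\0&G_2(G_1^{\mathsf T}G_1)^{1/2}/d\end{pmatrix}\begin{pmatrix}\Gamma&0\\0&\Gamma\end{pmatrix},$$
where $G_1=M_jU$ and $G_2=(M_jU_\perp)^{\mathsf T}G_1(G_1^{\mathsf T}G_1)^{-1/2}$. Represent $Y=G_3(G_3^{\mathsf T}G_3)^{-1/2}$ with $G_3$ standard Gaussian, and put $G_4=\Pi_jG_3$.

In suitable coordinates, each $G_i$ is standard Gaussian with $N$ columns and between $d-2N$ and $d$ rows. With $\Sigma_i=G_i^{\mathsf T}G_i/d$, we have
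$$\Gamma^2=\Sigma_3^{-1/2}\Sigma_4\Sigma_3^{-1/2},\qquad\det(L^{\mathsf T}L)=\det\Sigma_1\det\Sigma_2\,(\det\Sigma_4/\det\Sigma_3)^2 .$$
By § 2.3, $|\mathbb E\log\det\Sigma_i|\le C\delta N$. This bounds the first term of (12).

The singular value bounds show that the event
$$\mathcal E=\{\sigma_{\min}(L)\ge\tfrac12,\ \|H_j\|\le9\}$$
fails with probability at most $Ce^{-cd}$. It is determined by $(\mathcal R_j,Y)$. Its complement thus contributes at most $Cd^2e^{-cd}\le C\delta N$ to the second term of (12).

Let $Q$ project onto $\operatorname{ran}L$ on $\mathcal E$, and let $Q=0$ otherwise. Then $Q\preceq4LL^{\mathsf T}$ and $\mathbb E_Y[LL^{\mathsf T}]=\delta(\Pi_j+H_j^2)$. Hence $\mathbb E_YQ\preceq C\delta I$ for every value of $\mathcal R_j$. Apply Lem. 2.3 on $\operatorname{ran}\Pi_j$ to the law of $r_j$ given $(\mathcal R_j,Z)$, and average. This bounds the contribution of $\mathcal E$ by $C\delta\,I(r_j;Z\mid\mathcal R_j)$. ∎

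*Proof of Thm. 3.2.* Fix the seed and take $n=\lceil e^{-4J}d\rceil$. The hypotheses imply $d\ge e^{CJ}$, so $2e^{-4J}\le\delta\le4e^{-4J}$ and $2J\le N$. For large $C$, they also imply the size conditions of Prop. 3.1 and Lem. 3.3.

Split the stream into batches of length $n$, padding the last batch with idle steps. Consider one batch, with states $Z$ before and $Z'$ after it. Write
$$\mathcal L_j=I(r_j;Z\mid\mathcal R_j),\qquad\mathcal L_j'=I(r_j;Z'\mid\mathcal R_j).$$

The matrix $X\in\mathbb R^{d\times n}$ of its directions has a law invariant under left rotations. By polar decomposition, we may generate it as $X=YU_P\Omega$. Here $P$ is a uniform rank-$n$ projection on $\mathbb R^N$, $U_P$ is a measurable orthonormal basis of its range, and $\Omega$ has the law of $(X^{\mathsf T}X)^{1/2}$. The variables $Y$, $P$, $\Omega$ and $(M,Z)$ are independent.

For $j_0\le j<2J$, apply Prop. 3.1 to $Z'$ with
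$$w=w_j,\qquad\mathcal R=(\mathcal R_j,Z,Y,\Omega),\qquad\mathcal V=(MY,Z,Y,\Omega).$$
Its hypotheses hold. Indeed, $Z'$ is a function of $(Z,Y,\Omega,P,MYP)$. By (4) and (10), the matrix $MY$ is a function of $(\mathcal R,w)$, and $MYP$ is a function of $(\mathcal R,P,Pw)$. The moment bound is (11).

By (10), Lem. 3.3 and the nonnegativity of deficits,
$$\Delta(w\mid\mathcal R)=\Delta(Y^{\mathsf T}r_j\mid\mathcal R)-N\,\mathbb E\log\frac{\alpha_j\beta_{j-1}}d\le C\delta(\mathcal L_j+N).$$
The matrix $MY$ is also a function of $(\mathcal R_{j-1},Y,Y^{\mathsf T}r_{j-1})$. Lem. 3.3 at index $j-1$ therefore gives
$$\Delta(w\mid\mathcal V)\le\Delta(w_j\mid Y^{\mathsf T}r_{j-1},\mathcal R_{j-1},Z,Y)\le C\delta(\mathcal L_{j-1}+N).$$
Finally, $\mathcal L_j'\le\mathcal L_j+I(w;Z'\mid\mathcal R)$ by the chain rule and data processing. Using the second entry of the minimum in Prop. 3.1 at $j=j_0$, we get
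$$\begin{aligned}\mathcal L'_{j_0}&\le\mathcal L_{j_0}+C\delta\bigl(\mathcal L_{j_0}+d\log(1/\delta)\bigr),\\ \mathcal L'_j&\le\mathcal L_j+C\delta\bigl(\mathcal L_j+\mathcal L_{j-1}+\delta d\bigr),\qquad j_0<j<2J.\end{aligned}\tag{13}$$

Set
$$\omega_j=\delta+e^{-6(j-j_0)}\log(1/\delta),\qquad\Lambda=1+\max_{j_0\le j<2J}\frac{\mathcal L_j}{d\,\omega_j}.$$
Initially $\Lambda=1$, because $Z_0$ is a function of $\mathcal R_j$ for $j\ge j_0$. Since $\omega_{j-1}\le e^6\omega_j$, (13) shows that each batch multiplies $\Lambda$ by at most $1+C\delta$. There are at most $2T/(\delta d)+1$ batches. For small $c$, the final value is thus at most $Ce^{J/4}$. At the end of the stream,
$$\mathcal L_j\le CdJe^{-11J/4}\qquad(J\le j<2J).$$

Given $\mathcal R_j$, the vector $v_j$ is uniform on the unit sphere of a space of dimension $d-j$. Comparison with Gaussian moments gives $\mathbb E\exp\bigl(\frac{d-j}4\langle y,v_j\rangle^2\bigr)\le\sqrt2$ for each fixed unit vector $y$. The variational formula for relative entropy then yields
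$$\mathbb E\langle\hat v,v_j\rangle^2\le8(\mathcal L_j+1)/d .$$
Summing over $j$ proves the theorem. ∎

**Remark 3.4 (Additional Chosen Evaluations).** At up to $J$ prescribed times, allow the method also to request $Mx+\eta g$ at adaptively chosen unit vectors $x$, with fresh $g\sim\mathcal N(0,I_d)$. By (4), each answer adds at most $\frac12\log(1+d\eta^{-2})$ to $\mathcal L_j$. Thm. 3.2 therefore remains true with up to $e^{-4J}d/\log(1+d\eta^{-2})$ such requests. They add at most $J$ batches, and their additive contributions to $\Lambda$ sum to at most $1$.

### 3.3 Lower Bound for the Quotient

We now construct pairs whose maximizer decays geometrically along $v_0,v_1,\dots$, as in the classical worst-case quadratics [15].

Let $W=M/\sqrt d$ and $\lambda=1+3\gamma$. Given $\nu$ below, define $q=e^{-\theta}\in(0,1)$ by $q+q^{-1}=2+\nu$.

For $\kappa\ge4$, take $\sigma=-1$, $\nu=48\gamma/(\lambda\kappa^2)$ and
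$$A=\begin{bmatrix}\kappa^{-1}I_d\\ s\,e_1^{\mathsf T}\end{bmatrix},\qquad B=\begin{bmatrix}W/4\\ \kappa^{-1}I_d\end{bmatrix},\qquad s^2=\frac\lambda{16}(q^{-1}-1).$$
This denominator has the diagonally loaded form of the beamforming example in [1].

For $1\le\kappa<4$, take $\sigma=1$, $\nu=12\gamma$ and
$$A=\begin{bmatrix}W/2\\ s\,e_1^{\mathsf T}\end{bmatrix},\qquad B=I_d,\qquad s^2=\frac14(q^{-1}+1).$$

In both cases $\theta\le1$, and $\theta^2$, $\nu$ and $\gamma/\kappa^2$ agree up to absolute factors. For a large absolute constant $C_1$, set
$$j_0=\Bigl\lceil\frac{C_1}\theta\Bigr\rceil,\qquad J=\Bigl\lceil\frac{\log(\gamma/\varepsilon)}{4\theta}\Bigr\rceil,\qquad v^{\rm init}\propto\sum_{j=0}^{j_0-1}\sigma^j(q^j-q^{j_0})v_j .$$
We choose first $C_1$, then $c_0$, and then $C_0$. For small $c_0$, the integer $J$ is large, $J\ge2j_0$ and $cK\le J\le CK$.

**Lemma 3.5.** *Under the assumptions of Thm. 2.1 i), the following holds with probability at least $0.99$. The instance is admissible, and every unit $\varepsilon$-maximizer $v$ satisfies*
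$$\sum_{j=J}^{2J-1}\langle v,v_j\rangle^2\ge\tfrac14e^{-2J}.$$

*Proof.* Let $j_1=\lceil d^{1/10}\rceil$. With probability at least $0.99$, we have $\|W\|\le2+d^{-1/4}$, and all $\alpha_j^2/d$ and $\beta_j^2/d$ with $1\le j\le j_1+1$ are within $d^{-1/4}$ of $1$. We work on this event, on which $B$ satisfies (1).

Call an error *negligible* if it is at most $e^{CJ}d^{-1/4}$. We have $d\ge e^{C_0K}$, while $\kappa,\gamma^{-1},\varepsilon^{-1},\theta^{-1}\le e^{CJ}$. For large $C_0$, negligible errors are therefore absorbed in all inequalities below.

*The maximizer.* By (4), with the convention $\beta_0=0$,
$$M^{\mathsf T}Mv_j=\alpha_j\beta_jv_{j-1}+(\alpha_{j+1}^2+\beta_j^2)v_j+\alpha_{j+1}\beta_{j+1}v_{j+1}.$$
Use the coordinates $v=\sum_j\sigma^jy_jv_j$. On $\operatorname{span}\{v_0,\dots,v_{j_1}\}$, the operator $\lambda B^{\mathsf T}B-A^{\mathsf T}A$ acts as $\vartheta\mathsf J$, up to $O(d^{-1/4})$ in norm. Here $\vartheta=\lambda/16$ in the first case and $\vartheta=1/4$ in the second. The tridiagonal matrix $\mathsf J$ has off-diagonal entries $-1$ and diagonal $(q,q+q^{-1},q+q^{-1},\dots)$. Hence
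$$\langle y,\mathsf Jy\rangle=q^{-1}\sum_{j\ge1}(y_j-qy_{j-1})^2, \tag{14}$$
and $\mathsf J$ annihilates $(q^j)_{j\ge0}$. Consequently,
$$\tilde\phi=\sqrt{1-q^2}\sum_{j=0}^{j_1}(\sigma q)^jv_j$$
has negligible residual in the generalized eigenvalue equation at $\lambda$. Its norm differs negligibly from $1$.

On $e_1^\perp$ we have $f\le\max\{1,\|W\|^2/4\}$. Thus $\lambda_2\le1+O(d^{-1/4})\le\lambda-2\gamma$. Expanding $\tilde\phi$ in generalized eigenvectors shows that $|\lambda_1-\lambda|$ and $\|\phi-\tilde\phi\|$ are negligible for a unit maximizer $\phi$. This proves $1\le\lambda_1\le4$ and the gap condition in (2).

*The warm start.* For $y_j=\max\{q^j-q^{j_0},0\}$, formula (14) gives $\langle y,\mathsf Jy\rangle=j_0\nu q^{2j_0}$. Also $\|y\|^2\ge c/\theta$. Up to a negligible error,
$$\lambda_1-f(v^{\rm init})\le C\kappa^2\nu\,\theta j_0\,q^{2j_0}\le C(C_1+1)e^{-2C_1}\gamma .$$
For large $C_1$, the right side is at most $\gamma/16$, which completes (2).

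*Approximate maximizers.* We have $\|B\phi\|^2\le C\kappa^{-2}$. This is clear for $\kappa<4$. Otherwise it follows from
$$\|B\phi\|^2\le\|A\phi\|^2=\kappa^{-2}+s^2\langle\phi,e_1\rangle^2\le\kappa^{-2}+C\theta^2 .$$
An $\varepsilon$-maximizer is a multiple of $\phi+\xi$ with $\langle B\phi,B\xi\rangle=0$. The gap gives
$$\gamma\|B\xi\|^2\le\varepsilon\bigl(\|B\phi\|^2+\|B\xi\|^2\bigr),\qquad\text{so}\qquad\|\xi\|\le\kappa\|B\xi\|\le C\sqrt{\varepsilon/\gamma}.$$
The component of $\tilde\phi$ along $v_J,\dots,v_{2J-1}$ has norm $q^J\sqrt{1-q^{2J}}$, and
$$e^{-1}(\varepsilon/\gamma)^{1/4}\le q^J\le(\varepsilon/\gamma)^{1/4}.$$
For small $c_0$, the corresponding component of $v$ has norm at least $q^J/2\ge e^{-J}/2$. ∎

*Proof of Thm. 2.1 i).* Each triple $(x,Ax,Bx)$ is a function of $(x,Mx)$. By (4), the vectors $v^{\rm init}$ and $Mv^{\rm init}$ are functions of $\mathcal H_{j_0}$. If $T\le c\,dJ$, then Thm. 3.2, Lem. 3.5 and Markov's inequality bound the probability that the instance is admissible and solved by
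$$0.01+Ce^{-J/2}<\tfrac12 .$$
For a method as in the theorem, this probability is at least $0.99\cdot\frac23$. Hence $T>c\,dJ\ge c\,dK$. ∎

## 4 Computational Complexity

The matching method combines known ideas. Each stage replaces the quotient by a difference of quadratics, as in Dinkelbach's method [16], restricted to a hyperplane, as in the Jacobi–Davidson correction [17]. It minimizes this quadratic by accelerated random search in the manner of Nesterov and Spokoiny [18].

A stage starts at a vector $v$ with $\|Bv\|=1$ and $\varrho=f(v)$. Define
$$\tilde y=y-\langle Bv,By\rangle v,\qquad F(y)=\tfrac12\bigl(\|B(v+\tilde y)\|^2-\varrho^{-1}\|A(v+\tilde y)\|^2\bigr).$$
Put $\mu=\gamma/(2\kappa^2)$ and $a=\sqrt\mu/d$.

**Algorithm 1 (One Stage of the Accelerated Full-Sphere Method).**

1. **Initialize** $z=p=0$.
2. **Repeat** $\lceil4/a\rceil$ times: read a triple $(x,Ax,Bx)$ and set
$$y=\frac{z+ap}{1+a},\quad g=\langle\nabla F(y),x\rangle x,\quad z\leftarrow y-g,\quad p\leftarrow(1-a)p+ay-\frac g{\sqrt\mu}.$$
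3. **Return** whichever of $v$ and $v+\tilde z$ has the larger quotient, scaled so that its image under $B$ has norm one.

The images of $v,z,p$ are updated by linearity. No adjoint is needed, because
$$\langle\nabla F(y),x\rangle=\langle B(v+\tilde y),B\tilde x\rangle-\varrho^{-1}\langle A(v+\tilde y),A\tilde x\rangle .$$

**Lemma 4.1.** *Assume (1), $\lambda_2\le(1-\gamma)\lambda_1$ and $\varrho\ge(1-\gamma/7)\lambda_1$. With probability at least $1-4e^{-4}>0.92$, one stage multiplies $\lambda_1-f(v)$ by at most $3/4$.*

*Proof.* Let $|y|=\operatorname{dist}(y,\mathbb Rv)$. Since $\langle Bv,B\tilde y\rangle=0$, we have $f(v)+f(\tilde y)\le\lambda_1+\lambda_2$ whenever $\tilde y\ne0$. Hence $1-f(\tilde y)/\varrho\ge\gamma/2$. The function $F$ is invariant along $v$, and
$$\mu|y|^2\le\langle y,\nabla^2F\,y\rangle\le|y|^2 .$$

Let $z_*$ minimize $F$, with value $F_*$, and put $V=F(z)-F_*+\frac\mu2|p-z_*|^2$. Write $\bar p=(1-a)p+ay$. Since $\mathbb E[xx^{\mathsf T}]=I/d$, one step gives
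$$\begin{aligned}\mathbb EF(z^+)&\le F(y)-\tfrac1{2d}\|\nabla F(y)\|^2,\\ \tfrac\mu2\mathbb E|p^+-z_*|^2&\le\tfrac\mu2|\bar p-z_*|^2+a\langle\nabla F(y),z_*-\bar p\rangle+\tfrac1{2d}\|\nabla F(y)\|^2 .\end{aligned}$$
We have $a(z_*-\bar p)=a(z_*-y)+(1-a)(z-y)$. By strong convexity, the inner product term is at most
$$a\bigl(F_*-F(y)-\tfrac\mu2|y-z_*|^2\bigr)+(1-a)\bigl(F(z)-F(y)\bigr).$$
Adding the estimates and using convexity of $|\cdot|^2$ yields
$$\mathbb EV^+\le(1-a)V. \tag{15}$$
Since $F(0)=0$, initially $V\le-2F_*$. By Markov's inequality, the final $z$ satisfies $F(z)\le F_*/2$ with probability at least $1-4e^{-4}$.

Now use the identity
$$-2\varrho F(y)=\bigl(f(v+\tilde y)-\varrho\bigr)\|B(v+\tilde y)\|^2 .$$
Some maximizer of $f$ has the form $v+\tilde y$, so $-2\varrho F_*\ge\lambda_1-\varrho$.

If $F(z)\le F_*/2$, then both $v$ and $v+\tilde z$ have quotient at least $\varrho$. In the inner product $\langle B\cdot,B\cdot\rangle$, their angles to the maximizing line have squared sine at most $1/7<\sin^2(\pi/8)$. Their mutual angle is then at most $\pi/4$, which means $\|B(v+\tilde z)\|^2\le2$. It follows that $f(v+\tilde z)-\varrho\ge(\lambda_1-\varrho)/4$. ∎

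*Proof of Thm. 2.1 ii).* The quotient never decreases, and each stage multiplies the expected error by at most $0.8$. After $C\log(\gamma/\varepsilon)$ stages, Markov's inequality gives an $\varepsilon$-maximizer with probability at least $0.9$. Each stage reads $O(d\kappa/\sqrt\gamma)$ triples. The bound on the number of bits is verified in Appendix A. ∎

## 5 Conclusions

With memory between nearly linear size and $e^{-C_0K}d^2$ bits, refining a warm start from exact random evaluations costs $\Theta(dK)$ triples. In this regime, momentum attains the optimal order. No choice of line search, batching or curvature estimate can improve on it by more than a constant factor.

Two questions remain open. The first is whether the lower bound persists when $d$ is only polynomial in $K$. Our argument stops because the terms $\mathcal L_j$ in (13) may grow exponentially in $T/d$. The second is the exact additional cost of a cold start.

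## A Proof of the Memory Bound in Thm. 2.1 ii)

Put $\Xi=(d+m+\ell)\kappa/\varepsilon$. The method performs $\Xi^{O(1)}$ steps in $O(\log\Xi)$ stages. Store $v,z,p$ and their images in fixed-point arithmetic with unit $\zeta$. Abort if an entry exceeds $\Xi^{C_2}$ in absolute value. Call the difference between a stored image and the true image of the stored vector its *defect*.

Suppose a stage begins with the defect of $v$ and its normalization error at most $\zeta'$, where $\zeta'\ge\zeta$. Each update forms convex combinations and adds a multiple of an exact triple. The defects of $z$ and $p$ therefore increase by at most $\Xi^{O(1)}\zeta$ per step. Until an abort, each computed step equals the exact step from the current point plus an error of size $\Xi^{O(1)}\zeta'$. For the analysis, continue with exact steps after an abort.

Since $\sqrt V$ is a seminorm of $(z-z_*,p-z_*)$, (15) and Minkowski's inequality give
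$$(\mathbb EV_t)^{1/2}\le(1-a)^{t/2}V_0^{1/2}+\Xi^{O(1)}\zeta'. \tag{16}$$
The next stage begins with errors at most $\Xi^{O(1)}\zeta'$. For $\zeta=\Xi^{-C\log\Xi}$, the error term in (16) and all errors in quotients thus stay below $\Xi^{-10}$ in every stage.

The proof of Lem. 4.1 gives $V_0\le C$ and $\|g\|^2\le CV/\mu$. By (16), all stored vectors have expected norm $\Xi^{O(1)}$, with an exponent independent of $C_2$. For large $C_2$, the total probability of an abort is at most $0.01$.

Until an $\varepsilon/2$-maximizer is reached, we have $-F_*\ge\varepsilon/4$. Hence (16) preserves the conclusion of Lem. 4.1 with probability at least $0.9$, up to a loss of $O(\Xi^{-10})$ in the quotient per stage. These losses are absorbed by the margins between $\gamma/8$ and $\gamma/7$, and between $\varepsilon/2$ and $\varepsilon$. The overall success probability remains at least $2/3$. Each of the $O(d+m+\ell)$ stored numbers uses $O(\log^2\Xi)$ bits. ∎
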